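\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Elementary derivation of the eigenvalue correlations of the real Ginibre
ensemble of even order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $N$ even, Forrester and Nagao expressed the $n$-point correlations of the real
eigenvalues, and of the complex eigenvalues, of an $N\times N$ matrix of independent
standard real Gaussians as Pfaffians with explicit entries. A short proof is given,
which takes from random matrix theory only the joint eigenvalue density of Lehmann,
Sommers and Edelman. The skew orthogonal polynomials come from one integration by
parts identity, and the Pfaffians from a telescoping product in a finite dimensional
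exterior algebra. The same calculation gives, again for $N$ even, the mixed
correlations and the Pfaffian formula for the distribution of the largest real
eigenvalue.
\end{abstract}

\maketitle

Ginibre \cite{Gi65} introduced three ensembles of non-Hermitian Gaussian matrices,
with complex, real quaternion and real entries. The real ensemble is the one met in
May's study of the stability of large ecosystems \cite{Ma72}, and it was the last of
the three to be solved. Its spectrum has two components, the real eigenvalues and the
complex conjugate pairs, and the number of each is random. A correlation function is
therefore a sum of multiple integrals, one for each way of dividing the spectrum.

Let the matrix be $N\times N$ with independent standard real Gaussian entries, and let
$N$ be even throughout. Write $z=x+iy$, $d^2z=dx\,dy$ and
$\mathbb C_+=\{z:y>0\}$. Lehmann and Sommers \cite{LS91} and Edelman \cite{Ed97}
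showed that the density for $k$ real eigenvalues $\lambda_1,\dots,\lambda_k$ and $l$
eigenvalues $z_1,\dots,z_l\in\mathbb C_+$, where $k+2l=N$, is
\begin{equation}\label{pdf}
P_{k,l}=C_N\frac{2^l}{k!\,l!}\,
\big|\Delta(\lambda_1,\dots,\lambda_k,z_1,\bar z_1,\dots,z_l,\bar z_l)\big|
\prod_{j=1}^k e^{-\lambda_j^2/2}\prod_{j=1}^l W(z_j).
\end{equation}
Here $\Delta(\zeta_1,\dots,\zeta_N)=\prod_{i<j}(\zeta_j-\zeta_i)$ and
$W(z)=e^{y^2-x^2}\erfc(\sqrt2\,y)$. The constant $C_N$ depends only on $N$, and its
value will not be needed. The correlation function for $n$ real points
$x_1,\dots,x_n$ and $m$ points $z_1,\dots,z_m\in\mathbb C_+$ is
\begin{equation}\label{def}
\rho_{(n,m)}=\sum_{\substack{k+2l=N\\ k\ge n,\ l\ge m}}
\frac{k!}{(k-n)!}\,\frac{l!}{(l-m)!}
\int P_{k,l}\Big|_{\lambda_1=x_1,\dots,\lambda_n=x_n}
\prod_{j=n+1}^k d\lambda_j\prod_{j=m+1}^l d^2z_j ,
\end{equation}
with the integrals taken over $\mathbb R$ and $\mathbb C_+$. In particular
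$\rho_{(0,0)}=1$.

Sinclair \cite{Si07} showed that multiplicative averages with respect to (\ref{pdf})
are Pfaffians, built from the skew product
\begin{equation}\label{skew}
\langle f,g\rangle=\int_{\mathbb R^2}e^{-(s^2+t^2)/2}f(s)g(t)\sgn(t-s)\,ds\,dt
+2i\int_{\mathbb C_+}W(z)\big(f(z)g(\bar z)-g(z)f(\bar z)\big)\,d^2z .
\end{equation}
The solution of the ensemble by Forrester and Nagao \cite{FN07} consists of three
statements, and these make up the theorem to be proved here. First, the monic
polynomials
\begin{equation}\label{poly}
p_{2k}(z)=z^{2k},\qquad p_{2k+1}(z)=z^{2k+1}-2kz^{2k-1}
\end{equation}
are skew orthogonal, in the sense that for all $j,k\ge0$
\begin{equation}\label{so}
\langle p_{2j},p_{2k}\rangle=\langle p_{2j+1},p_{2k+1}\rangle=0,\qquad
\langle p_{2j},p_{2k+1}\rangle=r_k\delta_{j,k},\qquad r_k=2\sqrt{2\pi}\,(2k)! .
\end{equation}
Second, the correlations of the complex eigenvalues are
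\begin{equation}\label{cc}
\rho_{(0,m)}(z_1,\dots,z_m)=\prod_{j=1}^m\big(2iW(z_j)\big)\,
\Pf\begin{bmatrix}S^{\rm c}(\bar z_j,\bar z_k)&S^{\rm c}(\bar z_j,z_k)\\
S^{\rm c}(z_j,\bar z_k)&S^{\rm c}(z_j,z_k)\end{bmatrix}_{j,k=1,\dots,m},
\end{equation}
where
\begin{equation}\label{Sc}
S^{\rm c}(w,z)=\sum_{k=0}^{N/2-1}
\frac{p_{2k+1}(w)p_{2k}(z)-p_{2k}(w)p_{2k+1}(z)}{r_k}
=\frac{w-z}{2\sqrt{2\pi}}\sum_{j=0}^{N-2}\frac{(wz)^j}{j!}.
\end{equation}
(The two forms agree because the $k$th numerator is
$(w-z)\big((wz)^{2k}+2k(wz)^{2k-1}\big)$.) Third, the correlations of the real
eigenvalues are
\begin{equation}\label{rr}
\rho_{(n,0)}(x_1,\dots,x_n)=
\Pf\begin{bmatrix}\sgn(x_j-x_k)+I^{\rm r}(x_j,x_k)&S^{\rm r}(x_j,x_k)\\
-S^{\rm r}(x_k,x_j)&D^{\rm r}(x_j,x_k)\end{bmatrix}_{j,k=1,\dots,n},
\end{equation}
where $\sgn0=0$, $S^{\rm r}(x,y)=\frac12\partial_yI^{\rm r}(x,y)$,
$D^{\rm r}(x,y)=\frac12\partial_xS^{\rm r}(x,y)$ and
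\begin{equation}\label{Ir}
I^{\rm r}(x,y)=\sqrt{\frac2\pi}\,e^{-x^2/2}\sum_{k=0}^{N/2-1}\frac{x^{2k}}{(2k)!}
\int_0^y e^{-t^2/2}t^{2k}\,dt-(x\leftrightarrow y).
\end{equation}

Several proofs are known. The relations (\ref{so}), announced in \cite{FN07}, were
verified in \cite{FN08} for the more general partly symmetric ensemble, by deriving
and solving recurrences for the matrix elements of (\ref{skew}). Sommers \cite{So07}
instead inferred the kernel (\ref{Sc}) from Edelman's formula for the density of
complex eigenvalues, and Akemann, Phillips and Sommers \cite{APS09} obtained it from
an average of two characteristic polynomials. The short route taken in the review of
Byun and Forrester \cite{BF23} is to represent the skew orthogonal polynomials as
matrix averages \cite{AKP10}, evaluate those averages \cite{Fo13}, and read $r_k$ from
the known value of $C_N$. To pass to the correlations, \cite{BF23} converts Sinclair's
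generating functional into a Fredholm Pfaffian by the operator method of Tracy and
Widom \cite{TW98}. Borodin and Sinclair \cite{BS09}, who also found the mixed
correlations, perturb the weight by point masses and apply the Pfaffian Cauchy--Binet
formula of Rains. Sommers and Wieczorek \cite{So07,SW08} take functional derivatives
of a Grassmann integral and match the resulting diagrams with those of a quaternion
determinant.

This Letter shows that both stages can be done directly. The relations (\ref{so}) are
read off from one identity for the skew product, with no recurrence, matrix average or
previously computed density. The sum (\ref{def}) is then evaluated as it stands, with
no generating functional, integral operator or diagram expansion.

We begin with the identity. For any two polynomials $f$ and $g$,
\begin{equation}\label{key}
\langle f,\,zg-g'\rangle=2\sqrt{\frac2\pi}\int_{\mathbb C}e^{-|z|^2}f(z)g(\bar z)\,d^2z .
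\end{equation}
To prove it, put $F=e^{-z^2/2}f$, $G=e^{-z^2/2}g$ and
$h(y)=\sgn(y)\erfc(\sqrt2\,|y|)$. Reflecting the last term of (\ref{skew}) into the
lower half plane gives
\begin{equation}\label{skew2}
\langle f,g\rangle=\int_{\mathbb R^2}F(s)G(t)\sgn(t-s)\,ds\,dt
+2i\int_{\mathbb C}h(y)F(z)G(\bar z)\,d^2z .
\end{equation}
Replacing $g$ by $zg-g'$ replaces $G$ by $-G'$. The first term of (\ref{skew2}) then
becomes $2\int_{\mathbb R}FG\,ds$, on doing the integral over $t$. For the second
term let $H=F(z)G(\bar z)=e^{y^2-x^2}f(z)g(\bar z)$, so that
$(\partial_x+i\partial_y)H=2F(z)G'(\bar z)$. The function $h$ jumps by $2$ at $y=0$,
and elsewhere $h'(y)=-2\sqrt{2/\pi}\,e^{-2y^2}$. Since $|h(y)|\le e^{-2y^2}$, all
integrands below have Gaussian decay and there are no contributions from infinity.
Thus the second term becomes
\[
-i\int_{\mathbb C}h\,(\partial_x+i\partial_y)H\,d^2z
=\int_{\mathbb C}h\,\partial_yH\,d^2z
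=-2\int_{\mathbb R}FG\,dx+2\sqrt{\frac2\pi}\int_{\mathbb C}e^{-2y^2}H\,d^2z .
\]
The two integrals over the real line cancel, and (\ref{key}) remains.

Now take $g=z^{2k}$, for which $zg-g'=p_{2k+1}$. As
$\int_{\mathbb C}e^{-|z|^2}z^a\bar z^b\,d^2z=\pi\,a!\,\delta_{a,b}$, the identity says
that $\langle f,p_{2k+1}\rangle$ is $r_k$ times the coefficient of $z^{2k}$ in $f$.
This gives all of (\ref{so}) except $\langle p_{2j},p_{2k}\rangle=0$. That relation
holds because, for even $f$ and $g$, both integrands in (\ref{skew2}) are odd under
reflection in the origin. The first statement is proved.

We turn to the correlations. Let $\theta_0,\dots,\theta_{N-1}$ be anticommuting
generators of an exterior algebra over $\mathbb C$, and let $\tp(X)$ be the
coefficient of $\theta_0\theta_1\cdots\theta_{N-1}$ in $X$. Elements of even degree
commute with everything. If $a$ has degree one then $a^2=0$, and so $aXa=0$ for every
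$X$. Integrals are taken coefficient by coefficient, and every series below
terminates. Define
\[
\phi(z)=e^{-z^2/2}\sum_{j=0}^{N-1}p_j(z)\theta_j,\qquad
\psi(z)=2i\erfc(\sqrt2\,y)\,\phi(z)\phi(\bar z).
\]
Since the $p_j$ are monic, the Vandermonde formula reads
$\tp\big(\phi(\zeta_1)\cdots\phi(\zeta_N)\big)=\Delta(\zeta)\prod_je^{-\zeta_j^2/2}$.
If $\lambda_1<\dots<\lambda_k$, the factors of $\Delta$ in (\ref{pdf}) are positive
or occur in conjugate pairs, apart from the $l$ factors $\bar z_j-z_j=-2iy_j$. Hence
$|\Delta|=i^l\Delta$, and
\begin{equation}\label{pdf2}
k!\,l!\,P_{k,l}=C_N\tp\big(\phi(\lambda_1)\cdots\phi(\lambda_k)\,
\psi(z_1)\cdots\psi(z_l)\big).
\end{equation}
The right hand side vanishes unless $k+2l=N$, so that constraint can be dropped from
(\ref{def}).

Fix $x_1<\dots<x_n$. In (\ref{def}), remove the factor $1/(k-n)!$ by ordering the
integrated real eigenvalues, and group them according to the interval between the
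$x_j$ in which they lie. An interval $(a,b)$ contributes
\[
T(a,b)=1+\sum_{q\ge1}\ \int_{a<t_1<\dots<t_q<b}\phi(t_1)\cdots\phi(t_q)\,dt_1\cdots dt_q .
\]
The integrated complex eigenvalues, with their factor $1/(l-m)!$, sum to $e^\beta$,
where $\beta=\int_{\mathbb C_+}\psi\,d^2z$. Writing $\Psi=\psi(z_1)\cdots\psi(z_m)$,
we have
\begin{equation}\label{chain}
\rho_{(n,m)}=C_N\tp\Big(T(-\infty,x_1)\,\phi(x_1)\,T(x_1,x_2)\,\phi(x_2)\cdots
\phi(x_n)\,T(x_n,\infty)\,\Psi\,e^\beta\Big).
\end{equation}

The point is that $T(a,b)$ splits into a factor for each endpoint. Let
\[
\Phi(x)=\int_{\mathbb R}\sgn(x-t)\phi(t)\,dt,\qquad \eta(x)=\tfrac12\Phi(x),
\]
so that $\eta'=\phi$ and $\eta(-\infty)=-\eta(\infty)$. Then for
$-\infty\le a\le b\le\infty$
\begin{equation}\label{T}
T(a,b)=\exp\Big(\int_a^b\eta(t)\phi(t)\,dt\Big)\big(1-\eta(a)\big)\big(1+\eta(b)\big).
\end{equation}
Indeed, $T$ is determined degree by degree by $T(a,a)=1$ and
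$\partial_bT(a,b)=T(a,b)\phi(b)$. The right hand side of (\ref{T}) satisfies the first
condition because $\eta^2=0$. It satisfies the second because its exponent is even and
$\eta\phi(1+\eta)+\phi=(1+\eta)\phi$.

Substitute (\ref{T}) in (\ref{chain}). The exponentials commute with everything and
combine to $e^\alpha$, where
\[
\alpha=\int_{\mathbb R}\eta\phi\,dt=\frac12\int_{\mathbb R^2}\sgn(t-s)\phi(s)\phi(t)\,ds\,dt .
\]
Each $\phi(x_j)$ is flanked by two factors evaluated at the same point, and
$(1+\eta)\phi(1-\eta)=(1+\Phi)\phi$. The product along the real line is therefore
\[
e^\alpha\,(1+\eta_\infty)\,X\,(1+\eta_\infty),\qquad
X=\big(1+\Phi(x_1)\big)\phi(x_1)\cdots\big(1+\Phi(x_n)\big)\phi(x_n),
\]
with $\eta_\infty=\eta(\infty)$. The two outer factors can be deleted. For
$\eta_\infty X\eta_\infty=0$, while $\eta_\infty X+X\eta_\infty$ is $2\eta_\infty$
times the even part of $X$. This is odd, and so makes no contribution to
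(\ref{chain}), since $N$ is even. Finally, by (\ref{skew}) and (\ref{so}),
\begin{equation}\label{omega}
\alpha+\beta=\sum_{0\le j<k<N}\langle p_j,p_k\rangle\,\theta_j\theta_k
=\sum_{k=0}^{N/2-1}r_k\theta_{2k}\theta_{2k+1}.
\end{equation}
Thus all the sums and integrals in (\ref{def}) have been done, with the result
\begin{equation}\label{main}
\rho_{(n,m)}=\E(X\Psi),\qquad
\E(Y):=C_N\tp\Big(Y\prod_{k=0}^{N/2-1}(1+r_k\theta_{2k}\theta_{2k+1})\Big).
\end{equation}
The case $n=m=0$ shows that $C_N\prod_kr_k=1$.

It remains to recognize (\ref{main}) as a Pfaffian. A product of distinct generators,
in increasing order, has $\E=0$ unless it consists of complete pairs
$\theta_{2k}\theta_{2k+1}$, and then $\E$ is the product of the corresponding $1/r_k$.
It follows that, for elements $a_i$ of degree one, Wick's formula holds:
\begin{equation}\label{wick}
\E(a_1a_2\cdots a_{2M})=\Pf A,\qquad A=\big[\E(a_ia_j)\big]_{i,j=1,\dots,2M}.
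\end{equation}
Both sides are multilinear and alternating, so it suffices to check this on such
products of generators. There $A$ has a zero row if some pair is incomplete, and is
block diagonal otherwise. Now let $M=n+m$ and take for $a_1,\dots,a_{2M}$ the list
\[
\Phi(x_1),\ \phi(x_1),\ \dots,\ \Phi(x_n),\ \phi(x_n),\
\phi(z_1),\ \phi(\bar z_1),\ \dots,\ \phi(z_m),\ \phi(\bar z_m).
\]
Expanding the factors $1+\Phi(x_j)$ in $X$ amounts to omitting from this list an
arbitrary set $J\subseteq\{1,3,\dots,2n-1\}$ of positions, and only even $|J|$
contribute. So by (\ref{wick})
\begin{equation}\label{sum}
\rho_{(n,m)}=\prod_{j=1}^m\big(2i\erfc(\sqrt2\,y_j)\big)
\sum_{\substack{J\subseteq\{1,3,\dots,2n-1\}\\ |J|\ {\rm even}}}\Pf A_{J^c},
\end{equation}
where a subscript denotes a principal submatrix and the empty Pfaffian is $1$. Compare
this with the standard expansion \cite{St90}, valid for any antisymmetric
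$2M\times2M$ matrices,
\[
\Pf(A+B)=\sum_{\substack{J\subseteq\{1,\dots,2M\}\\ |J|\ {\rm even}}}
(-1)^{\sum_{j\in J}j-|J|/2}\,\Pf B_J\,\Pf A_{J^c},
\]
which records which pairs of each perfect matching are taken from $B$. Choose
$B_{2j-1,2k-1}=\sgn(x_j-x_k)$ for $j,k\le n$, and all other entries zero. Then only
the sets $J$ in (\ref{sum}) contribute. For these $\sum_{j\in J}j$ is even, and $B_J$
has all its entries above the diagonal equal to $-1$, so that
$\Pf B_J=(-1)^{|J|/2}$ by expansion along the first row. Every coefficient is
therefore $1$, and
\begin{equation}\label{mixed}
\rho_{(n,m)}=\prod_{j=1}^m\big(2i\erfc(\sqrt2\,y_j)\big)\,\Pf(A+B).
\end{equation}
Both sides are symmetric in the $x_j$ and vanish when two of them coincide, so the
assumption $x_1<\dots<x_n$ can be dropped.

The entries of $A$ are explicit. From $\E(\theta_{2k}\theta_{2k+1})=1/r_k$ and
(\ref{Sc}),
\begin{equation}\label{two}
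\E\big(\phi(w)\phi(z)\big)=-e^{-(w^2+z^2)/2}S^{\rm c}(w,z).
\end{equation}
Put $n=0$ in (\ref{mixed}). Taking the exponentials out of the Pfaffian turns each
$\erfc(\sqrt2\,y_j)$ into $W(z_j)$. Removing the minus signs gives a factor $(-1)^m$,
and interchanging each $z_j$ with $\bar z_j$ gives another. This proves (\ref{cc}).

For the real eigenvalues, note that
$e^{-t^2/2}p_{2k+1}(t)=-(e^{-t^2/2}t^{2k})'$, and hence
\[
\Phi(x)=2\sum_{k=0}^{N/2-1}\Big(\theta_{2k}\int_0^xe^{-t^2/2}t^{2k}\,dt
-\theta_{2k+1}\,e^{-x^2/2}x^{2k}\Big).
\]
Since $4/r_k=\sqrt{2/\pi}/(2k)!$, this gives
$\E(\Phi(x)\Phi(y))=I^{\rm r}(x,y)$. Differentiating, with $\Phi'=2\phi$, gives
$\E(\Phi(x)\phi(y))=S^{\rm r}(x,y)$ and $\E(\phi(x)\phi(y))=D^{\rm r}(x,y)$, and by
antisymmetry $\E(\phi(x)\Phi(y))=-S^{\rm r}(y,x)$. Thus (\ref{mixed}) with $m=0$ is
(\ref{rr}), and the theorem is proved. For general $n$ and $m$, (\ref{mixed}) is a
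Pfaffian formula for the mixed correlations, as first obtained in \cite{BS09,So07}.
Its remaining entries are (\ref{two}) with $w$ real, and the integral of this against
$\sgn(x-w)\,dw$.

The formula of \cite{FN07} for the largest real eigenvalue is a by-product. Let $u$
and $v$ be bounded measurable functions on $\mathbb R$ and $\mathbb C_+$. Repeat the
steps from (\ref{chain}) to the first equality in (\ref{omega}) with $n=m=0$,
replacing $\phi$ by $u\phi$ on the real line and $\psi$ by $v\psi$. The differential
equation for $T$ now holds almost everywhere, which suffices because both sides of
(\ref{T}) are absolutely continuous. As
$\tp\exp(\sum_{j<k}c_{jk}\theta_j\theta_k)=\Pf[c_{jk}]$, the average of
$\prod_ju(\lambda_j)\prod_jv(z_j)$ equals
\begin{equation}\label{Z}
\frac{\Pf\big[\langle p_j,p_k\rangle_{u,v}\big]_{j,k=0,\dots,N-1}}
{r_0r_1\cdots r_{N/2-1}},
\end{equation}
where $\langle\,,\rangle_{u,v}$ is (\ref{skew}) with $u(s)u(t)$ inserted in the first
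integral and $v(z)$ in the second. This is the generating functional of
\cite{Si07,FN07}. With $v=1$ and $u$ the indicator function of $(-\infty,R)$, it is
the probability that no real eigenvalue lies in $[R,\infty)$.

Some remarks on the origin of these steps are in order. Integration by parts, and the
cancellation between the real and complex terms of (\ref{skew}), already underlie the
recurrences of \cite{FN08}. The identity (\ref{key}) isolates that cancellation in a
form independent of any basis. It is the analogue of the relation between skew and
symmetric products used for Hermitian ensembles by Adler, Forrester, Nagao and van
Moerbeke \cite{AFNM00}. The representation (\ref{pdf2}) by anticommuting variables,
and the use of Wick's formula, are as in \cite{So07,SW08}. Equation (\ref{T}) is a
generating function form of de Bruijn's integration formula \cite{dB55}, whose
connection with iterated integrals is developed by Luque and Thibon \cite{LT02}. The
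saving here comes from applying it on each interval between the fixed eigenvalues,
where it telescopes. Odd $N$, which is not treated in \cite{FN07} or here, is dealt
with in \cite{SW08,FM09}.

To summarize, for $N$ even the exact solution of the real Ginibre ensemble follows
from the joint density by two short calculations. The first, (\ref{key}), reduces the
skew product to the inner product of the complex Ginibre ensemble. The second,
(\ref{T}), reduces the integration over all unobserved real eigenvalues to a factor
$1+\Phi(x_j)$ at each observed one. The constant terms of these factors produce the
sign function in (\ref{rr}).

\end{document}
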